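\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hp}{\widehat{\psi}}
\newcommand{\one}{\mathbf{1}}

\title{Trading Samples for Time\\ in Learning Random Markov Random Fields}
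\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of recovering the coefficients of an order-$t$ Markov Random Field (MRF) on $n$ variables with an unknown graph and random weights. Chandrasekaran and Klivans showed that few samples suffice even at low temperature, but their algorithm takes time $n^t$. We ask how many samples are needed to learn in time $n^L$ when $L$ is much smaller than $t$.

For Gaussian weights on bounded-degree graphs the answer is $n^{2^{-\Theta(L)}}$, at every fixed temperature. We give an algorithm whose sample exponent is roughly halved by each additional factor of $n$ in its running time. We prove a lower bound of the same form assuming the hardness of sparse parity with noise. In particular, learning from $n^{o(1)}$ samples is possible but takes time $n^{\Omega(t)}$.

Rademacher weights behave differently: the model has a computational phase transition. Learning from $n^{o(1)}$ samples takes nearly quadratic time at high temperature and, under the same assumption, time $n^{\Omega(t)}$ at every sufficiently low temperature. At one explicit temperature it takes time $n^{\Omega(t)}$ however many samples are available.
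\end{abstract}

\section{Introduction}
In this work, we study the running time needed to learn higher-order Markov Random Fields (MRFs) over a binary alphabet. Let $C_t(G)$ be the set of nonempty cliques of size at most $t$ in a graph $G$ on $[n]$. A $t$-MRF with dependency graph $G$ is a distribution $D_\psi$ on $\cube n$ of the form
\[
\Pr_{X\sim D_\psi}[X=x]\propto\exp(\psi(x)),\qquad \psi(x)=\sum_{S\in C_t(G)}\hp(S)\chi_S(x),\qquad \chi_S(x)=\prod_{i\in S}x_i .
\]
In \emph{parameter recovery}, we are given iid samples from $D_\psi$, but not the graph, and must estimate the coefficients of $\psi$.

For nondegenerate models with bounded degree and bounded weights, the graph can be learned from $O(\log n)$ samples in time roughly $n^t$ \cite{KM17,HKM17}. In the worst case the exponent is believed to grow linearly with $t$, because the MRF with a single monomial is a sparse parity with noise \cite{BGS14,KM17}.

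\subsection{Random Weights and the Noisy Parity Barrier}
Chandrasekaran and Klivans \cite{CK24} studied the following average-case model, a generalization of the Sherrington--Kirkpatrick model to arbitrary graphs and orders.

\begin{definition}[Random MRF, \cite{CK24}]
Let $G$ have maximum degree at most $d$, and let $\beta>0$ be the inverse temperature. Put
\[
\Delta=(d+1)^{t-1},\qquad \sigma=\beta/\sqrt\Delta .
\]
In a random $t$-MRF on $G$, the coefficients $\hp(S)$, $S\in C_t(G)$, are iid. They are either $\mathcal N(0,\sigma^2)$ (Gaussian weights) or uniform on $\{\pm\sigma\}$ (Rademacher weights).
\end{definition}

They proved that random weights save \emph{samples}. The worst-case exponential dependence on the total weight at a vertex disappears, and for Rademacher weights $n^{o(1)}d^t$ samples determine $\psi$ exactly at any fixed $t$ and $\beta$. Their algorithm still examines all $n^t$ monomials, unless the graph is known in advance.

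It is natural to ask whether random weights also save \emph{time}. The worst-case lower bound does not apply. A noisy parity has one nonzero coefficient, whereas in a random MRF every subset of a clique has a coefficient of its own, which may guide an algorithm to the clique. It turns out that the answer depends on the amount of data. This leads to the question of this paper:
\begin{center}
\emph{How many samples are needed to learn a random $t$-MRF in time $n^L$, for $L$ much smaller than $t$?}
\end{center}

By a \emph{learner} we mean an algorithm that knows $n,t,d,\beta$ and, for every graph of degree at most $d$, outputs a polynomial whose coefficients are all within $\sigma/4$ of those of $\psi$. It must succeed with probability at least $2/3$ over the weights, the samples and its own coins. Polynomials are output as lists of nonzero coefficients.

\subsection{Our Results}
Our first result is a family of algorithms for Gaussian weights, indexed by an integer $\ell$. Increasing $\ell$ by one costs a factor of $n$ in time and roughly halves the exponent in the sample complexity.

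\begin{theorem}[Algorithm]\label{thm:upper}
Fix integers $1\le\ell\le t$. Let $d$ be arbitrary, $\Omega(1)\le\beta\le o(\sqrt{\log n})$ and $n^{-O(1)}\le\epsilon\le1$. There is an algorithm that draws
\[
N=n^{O(2^{-\ell})}\cdot\poly(\Delta/\epsilon)
\]
samples from a random $t$-MRF with Gaussian weights and runs in time $n^{\ell+2+O(2^{-\ell})}\cdot\poly(\Delta/\epsilon)$. With probability $1-O(1/n)$ over the weights and the samples, it outputs a polynomial supported on $C_t(G)$ whose coefficients are all within $\epsilon$ of those of $\psi$.
\end{theorem}

The constants in the exponents and the degrees of the polynomials are absolute, and the bounds hold for all sufficiently large $n$. No mixing or correlation decay is assumed.

The form $n^{2^{-\ell}}$ may look like an artifact of the analysis. We show that it is the right answer, under the usual hardness assumption for learning MRFs.

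\begin{assumption}[Sparse parity with noise]\label{ass:spn}
There is a constant $c_0>0$ such that the following holds for every integer $s\ge2$ and every $\theta>0$. Let $S\subseteq[m]$ be a uniformly random set of size $s$. Given samples from the distribution on $\cube m$ proportional to $\exp(\theta\chi_S(x))$, no algorithm running in time $O(m^{c_0s})$ finds $S$ with probability bounded away from zero as $m\to\infty$.
\end{assumption}

The labeled problem with sparsity $s-1$ and constant noise rate $1/(1+e^{2\theta})$ reduces to this one by appending the label to the example and permuting the coordinates. All known algorithms for it take time $m^{\Omega(s)}$ (see \cite{Val15}).

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{ass:spn} holds. Fix $s\ge2$, $t\ge s$, $d\ge s-1$ and $\beta>0$. No learner for Gaussian weights uses $o(n^{2^{-s}})$ samples and runs in time $O(n^{c_0s/2-3})$.
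\end{theorem}

For fixed $t,d,\beta$, let $\alpha(L)$ be the infimum of all $\alpha\geq 0$ such that some learner for Gaussian weights uses $O(n^\alpha)$ samples and time $O(n^L)$. Taking $\ell=\lfloor L\rfloor-3$ and $s=\lceil2(L+3)/c_0\rceil$ in the two theorems answers our question.

\begin{corollary}[The tradeoff]
Under Assumption~\ref{ass:spn} there is a constant $K$ such that, for all $L\ge K$, all $t,d\ge KL$ and all $\beta>0$,
\[
2^{-KL}\le\alpha(L)\le K\cdot2^{-L}.
\]
\end{corollary}

Equivalently, with $n^\alpha$ samples the best running time is $n^{\Theta(\log(1/\alpha))}$ once $t$ and $d$ are large. The obstruction is purely computational, since $\alpha(L)=0$ for $L>t$ (Remark~\ref{rem:brute}).

\subsection{Our Results: Rademacher Weights}
In \cite{CK24}, Rademacher weights are the easier case, since estimates can be rounded. We show that computationally they can be harder, and that the temperature now matters. Recall that $\sigma$ is proportional to $\beta$.

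\begin{theorem}[A computational phase transition]\label{thm:rad}
Fix $t\ge8$, $d\ge2t+11$ and $\beta>0$, and put $s=\lfloor t/4\rfloor$. For Rademacher weights the following hold, the last two under Assumption~\ref{ass:spn}.
\begin{enumerate}[itemsep=0pt]
\item If $\sigma\le1/(8\Delta^2)$, there is a learner that uses $O(\log n)$ samples and time $O(n^2\log n)$.
\item If $\sigma\ge1$, no learner that uses $n^{o(1)}$ samples runs in time $O(n^{c_0s/2-3})$.
\item If $\sigma=\frac18\ln3$, no learner runs in time $O(n^{c_0s/2-3})$, whatever its sample size.
\end{enumerate}
\end{theorem}

The first item is a routine high-temperature estimate. The second shows that at low temperature the exact recovery algorithm of \cite{CK24} has the optimal running time for its sample size, up to a constant factor in the exponent. The third shows that Theorem~\ref{thm:upper} is false for Rademacher weights.

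We do not determine the constant in $2^{-\Theta(L)}$ or the location of the transition in Theorem~\ref{thm:rad}. We also do not know whether the restriction on the sample size in its second item can be removed.

\subsection{Related Work}
Efficient learning of graphical models at all temperatures began with Bresler \cite{Bre15}, and was sharpened and extended to MRFs in \cite{VMLC16,KM17,HKM17}. Random weights were studied in \cite{GM24,CK24,DKY25}. The closest work is \cite{CK24}, from which we take the model and the argument for Lemma~\ref{lem:smooth}. The lower bounds of \cite{BGS14,KM17} choose the weights adversarially, and we know of no earlier hardness result for random MRFs. Gaitonde, Moitra and Mossel \cite{GMM24} avoid the $n^{\Omega(t)}$ barrier in a different observation model, in which the algorithm sees a trajectory of the Glauber dynamics.

Growing monomials one variable at a time is an idea from supervised learning. Kalai, Samorodnitsky and Teng \cite{KST09} use it under smoothed product distributions, and it underlies the staircase property of \cite{ABB21}. Juntas under smoothed MRFs are learned in \cite{CK25}. Our procedure for decorrelating statistics uses the boosting argument of Trevisan, Tulsiani and Vadhan \cite{TTV09}. Its targets are inverse conditional probabilities, related to interaction screening \cite{VMLC16}. We access them through the linear functionals they represent, as in the estimation of Riesz representers \cite{CNS22}.

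That more data can reduce running time is known from \cite{DGR99,DLS13}. For planted $k$-XOR there is a smooth tradeoff in which saving a polynomial factor in samples costs subexponential time \cite{WEM19,SH26}. The tradeoff found here lies entirely within polynomial time. Our reductions use color coding \cite{AYZ95}, bent functions \cite{Rot76}, and trees that simulate external fields, a standard device in the hardness of approximate counting (see \cite{GSV20}).

\section{Preliminaries}
Throughout, $t$ is fixed and $n$ is sufficiently large. A quantity is \emph{negligible}, written $\negl$, if it is $n^{-\omega(1)}$. Operations on real numbers have unit cost. Every vertex lies in at most $\Delta$ members of $C_t(G)$. We write $x^Q$ for $x$ with the coordinates in $Q$ flipped. For a function $f=\sum_T\widehat f(T)\chi_T$ on the cube, define
\[
\partial_Sf(x)=2^{-|S|}\sum_{Q\subseteq S}\chi_S(x^Q)f(x^Q)=\sum_{T\supseteq S}\widehat f(T)\chi_{T\setminus S}(x).
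\]
Thus $\partial_Sf=0$ if $f$ does not depend on some coordinate in $S$. For $X\sim D_\psi$ we have $\E[X_i\mid X_{[n]\setminus\{i\}}]=\tanh(\partial_i\psi(X))$.

\begin{fact}[Sparsitron, {\cite[Theorem 3.1]{KM17}}]\label{fact:sparsitron}
Let $(X,Y)\in\cube M\times\cube{}$ satisfy $\E[Y\mid X]=\tanh(w\cdot X)$, where $\|w\|_1\le\lambda$ and $\lambda\ge1$. From $N=O(\lambda^2\log(M/\delta\epsilon)/\epsilon^2)$ samples and in time $O(MN)$, one can find $\widehat w$ such that $\E[(\tanh(\widehat w\cdot X)-\tanh(w\cdot X))^2]\le\epsilon$ with probability $1-\delta$.
\end{fact}

\begin{fact}\label{fact:density}
A probability density $e^{-V}$ on $\mathbb R$ with $V''\le M$ is at most $\sqrt{M/2\pi}$ everywhere.
\end{fact}
\begin{proof}
For every $u$, we have $1\ge\int e^{-V(u)-V'(u)h-Mh^2/2}\,dh\ge e^{-V(u)}\sqrt{2\pi/M}$.
\end{proof}

\section{Learning Random MRFs with Gaussian Weights}
In this section we prove Theorem~\ref{thm:upper}. The main task is to produce a short list of sets that contains every clique. Recovering the coefficients from such a list is more standard, and we defer it to Appendix~\ref{app}.

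\subsection{Growing Monomials at Low Temperature}
We first recall the approach of \cite{KST09}. One keeps a list of sets, extends each by one variable, and retains the extensions whose statistic is noticeably nonzero. Parseval's identity keeps the list short, and anticoncentration shows that the relevant sets are retained.

Both steps run into trouble for an MRF at low temperature. Long-range correlations may give almost every monomial a noticeable mean, so the monomials must be replaced by nearly orthogonal statistics learned from data. These statistics then depend on the weights, and we can no longer use the randomness of the weights for anticoncentration.

We resolve this by conditioning on a set $I$ of $\ell$ variables, which splits the data into $2^\ell$ \emph{slices}. We build the statistics on one slice and evaluate them on another. If $I$ lies inside a clique, the rest of that clique has independent Gaussian coefficients in different slices. The remaining dependence comes from the list itself, and we control it by drawing many more samples in each round than in all earlier rounds. Each of the $2^\ell-1$ other slices then gives an independent chance to find the clique. Hence each attempt may fail with probability as large as $n^{-O(2^{-\ell})}$, which is why few samples suffice.

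\subsection{Smoothness}
Set $C=\sqrt{1+\beta}\,(\log n)^{3/4}$ and $B=2^{t+1}e^{2C}$, so that $\log^2n\le B\le n^{o(1)}$. Following \cite{CK24}, let
\[
\cE=\{x:\ |\psi(x)-\psi(x^Q)|\le C\text{ for all }|Q|\le t\}.
\]

\begin{lemma}[after \cite{CK24}]\label{lem:smooth}
There is a negligible $\zeta$ such that, with probability $1-\negl$ over the weights, $D_\psi(\cE)\ge1-\zeta$ and all coefficients are at most $\sigma\log n$ in absolute value. We call such $\psi$ \emph{smooth}.
\end{lemma}
\begin{proof}
Fix $Q$ and write $\psi=\psi_0+Y/2$, where $Y(x)=\psi(x)-\psi(x^Q)$. The polynomials $\psi_0$ and $Y$ involve disjoint sets of coefficients, so they are independent. Each $Y(x)$ is a centered Gaussian of variance at most $4t\Delta\sigma^2=4t\beta^2$. Pairing $x$ with $x^Q$ shows that the partition function is $\sum_xe^{\psi_0(x)}\cosh(Y(x)/2)\ge\sum_xe^{\psi_0(x)}$. Averaging first over $Y$ and applying Cauchy--Schwarz gives
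\[
\Pr_{\psi,X}[|Y(X)|>C]\le\max_x\E\big[e^{Y(x)/2}\one\{|Y(x)|>C\}\big]\le2\exp\Big(t\beta^2-\frac{C^2}{16t\beta^2}\Big)=\negl .
\]
A union bound over $Q$ and Markov's inequality give the first claim. The second is the Gaussian tail bound.
\end{proof}

Fix $I\subseteq[n]$ with $|I|=\ell$. For $y\in\cube I$, let $\mu_y$ be the law of $X_{[n]\setminus I}$ given $X_I=y$. We call $\nu=\mu_{\one}$ the \emph{reference slice}. Inner products and norms are those of $L^2(\nu)$.

\begin{definition}
A \emph{test} for a nonempty set $S\subseteq[n]\setminus I$ is a function $\phi$ on $\cube{[n]\setminus I}$ with $1/B\le\chi_S\phi\le B$ everywhere.
\end{definition}

\begin{lemma}\label{lem:slices}
If $\psi$ is smooth, the following hold for all $I$, $y$ and all functions $F$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Pr[X_I=y]\ge1/B$.
\item $\E_{\mu_y}|F|\le B\,\E_\nu|F|+\negl\cdot\|F\|_\infty$.
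\item Every nonempty $S\subseteq[n]\setminus I$ with $|S|\le t$ has a test $\phi_S^*$, depending only on the coordinates in $S$ and their neighbors, such that $|\langle\phi_S^*,F\rangle-\E_\nu[\partial_SF]|\le\negl\cdot\|F\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Overwriting $x_I$ with $y$ is a $2^\ell$-to-one map that changes the mass of any $x\in\cE$ by a factor of at most $e^C$. Hence $\Pr[X_I=y]\ge2^{-t-1}e^{-C}$, which gives (a). In particular $\cE^c$ has negligible probability in every slice. If $(y,z)\in\cE$, then $\mu_y(z)\le e^CD_\psi(\one,z)/\Pr[X_I=y]\le B\nu(z)$, which gives (b).

For (c), let $w(z)=2^{-|S|}\sum_{Q\subseteq S}\nu(z^Q)/\nu(z)$. This function is at least $2^{-t}$ and depends only on $S$ and its neighbors. For every function $H$,
\begin{equation}\label{eq:w}
\E_\nu[wH]=\E_{Z\sim\nu}\Big[2^{-|S|}\sum_{Q\subseteq S}H(Z^Q)\Big].
\end{equation}
Taking $H=\chi_SF$ gives $\langle\chi_Sw,F\rangle=\E_\nu[\partial_SF]$. Put $\phi_S^*=\chi_S\min(w,B)$. If $(\one,z)\in\cE$, then $w(z^Q)\le e^{2C}\le B$ for all $Q\subseteq S$. So \eqref{eq:w} with $H=\one\{w>B\}$ shows that $\E_\nu[w\one\{w>B\}]$ is negligible.
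\end{proof}

\subsection{Keeping the List Short}
By Lemma~\ref{lem:slices}(c), most pairs of the tests $\phi_S^*$ are almost orthogonal. We do not know these tests, but we can estimate their inner product with any known function $F$ by averaging $\partial_SF$. This is enough to construct substitutes.

\begin{lemma}\label{lem:decor}
Let $n^{-O(1)}\le\tau\le1$, and let $\cC$ be a family of nonempty subsets of $[n]\setminus I$ of size less than $t$. There is a procedure $\textsc{Decorrelate}(\cC,\tau)$ that draws $n^{o(1)}\tau^{-8}$ samples, all from $\nu$, and runs in time $|\cC|^2\poly(B/\tau)$. It always outputs a circuit of size $|\cC|\poly(B/\tau)$ computing a test $\phi_S$ for each $S\in\cC$. If $\psi$ is smooth, then with probability $1-\negl$, for every $y$,
\[
\big|\{S\in\cC:\ |\E_{\mu_y}\phi_S|\ge\tau/2\}\big|\le n^{o(1)}\Delta\,\tau^{-6}.
\]
\end{lemma}
\begin{proof}
Let $\eta=\tau^2/(64B^2)$ and $J=\lceil4B^4/\eta^2\rceil+1$. Initially $\phi_S=\chi_S$ and every set is \emph{active}. We run $J$ phases. In each phase we draw $\lceil B^4\eta^{-2}\log^2n\rceil$ fresh samples. For every ordered pair of active sets $S,S'$, possibly equal, we compute the empirical mean $e(S,S')$ of $\phi_S\phi_{S'}-\partial_S\phi_{S'}$. We then treat all active $S$ simultaneously.
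\begin{itemize}[itemsep=0pt]
\item If $|e(S,S')|\le\eta$ for all active $S'$, then $S$ \emph{retires} and $\phi_S$ is never changed again.
\item Otherwise, choose $S'$ with $|e(S,S')|>\eta$. Replace $\phi_S$ by $\phi_S-\mathrm{sign}(e(S,S'))\frac{\eta}{2B^2}\phi_{S'}$, and clip the result pointwise so that $\chi_S\phi_S\in[1/B,B]$.
\end{itemize}
The tests form a circuit of size $O(J|\cC|)$, which we evaluate at $O(|\cC|)$ points per sample. This gives the stated costs.

Now let $\psi$ be smooth. By Hoeffding's inequality and Lemma~\ref{lem:slices}(c), with probability $1-\negl$ all the estimates satisfy
\[
|e(S,S')-\langle\phi_S-\phi_S^*,\phi_{S'}\rangle|\le\eta/2 .
\]
An update then decreases $\|\phi_S-\phi_S^*\|^2$ by at least $2\cdot\frac{\eta}{2B^2}\cdot\frac\eta2-\frac{\eta^2}{4B^4}\cdot B^2=\frac{\eta^2}{4B^2}$. Clipping cannot increase this distance, because $\phi_S^*$ is a test. The squared distance starts at no more than $B^2$, so every set retires within $J$ phases.

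Suppose that $k$ sets retire in the same phase and satisfy $|\E_{\mu_y}\phi_S|\ge\tau/2$. Let $\Phi=\frac1k\sum\pm\phi_S$, with signs chosen so that $\E_{\mu_y}\Phi\ge\tau/2$. Let $\Phi^*=\frac1k\sum\pm\phi_S^*$ with the same signs. Lemma~\ref{lem:slices}(b) gives $\|\Phi\|^2\ge\tau^2/(8B^2)=8\eta$. The retirement rule gives $\langle\Phi-\Phi^*,\Phi\rangle\le2\eta$, and therefore
\[
\|\Phi^*\|^2\ge2\langle\Phi^*,\Phi\rangle-\|\Phi\|^2\ge\|\Phi\|^2-4\eta\ge4\eta .
\]
On the other hand, $\partial_S\phi_{S'}^*=0$ unless every vertex of $S$ is in $S'$ or adjacent to $S'$. For each $S'$ there are at most $(t(d+1))^{t-1}\le t^t\Delta$ such sets $S$. For all other $S$, the inner product $\langle\phi_S^*,\phi_{S'}^*\rangle$ is negligible. Hence $\|\Phi^*\|^2\le t^t\Delta B^2/k+\negl$, and so $k\le t^t\Delta B^2/\eta$. Summing over the $J$ phases completes the proof.
\end{proof}

\subsection{Finding Every Clique}
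Let $n^{-O(1)}\le\delta\le1/4$, and set
\[
\tau_r=\min(\sigma,1)\cdot(\delta/B^3)^r,\qquad N_r=\lceil B^3/\tau_r^2\rceil .
\]
For $y\ne\one$, the procedure $\textsc{Grow}(I,y)$ starts from $\cL_0=\{\emptyset\}$ and does the following for $r=1,\dots,2t$.
\begin{enumerate}[itemsep=0pt]
\item Let $\cC_r=\{S\cup\{j\}:\ S\in\cL_{r-1},\ |S|<t-\ell,\ j\notin S\cup I\}$.
\item Run $\textsc{Decorrelate}(\cC_r,\tau_r)$ on fresh samples from $\nu$.
\item Draw $N_r$ fresh samples from $\mu_y$. Form $\cL_r$ by adding to $\cL_{r-1}$ every $S\in\cC_r$ whose test has empirical mean at least $\tau_r$ in absolute value.
\end{enumerate}
By Hoeffding's inequality, each empirical mean in Step 3 is within $\tau_r/2$ of its expectation except with probability $2e^{-B/8}=\negl$. The next lemma does not need smoothness.

\begin{lemma}\label{lem:grow}
Let $U\subseteq[n]\setminus I$ with $1\le|U|\le t-\ell$. Suppose that $\nu$ is a fixed distribution and that
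\[
\mu_y(z)\propto\exp\Big(F(z)+\sum_{\emptyset\ne S\subseteq U}a_S\chi_S(z)\Big),
\]
where $F$ is a fixed function and the $a_S$ are independent Gaussians of variance at least $\sigma^2$. Then $U\in\cL_{2t}$ with probability at least $1-(4\delta)^t$ over the $a_S$ and the samples.
\end{lemma}
\begin{proof}
Order the elements of $U$. Condition on the history, that is, on all samples drawn before Step 3 of round $r$. Suppose $U\notin\cL_{r-1}$, and let $S$ be the shortest prefix of $U$ that is not in $\cL_{r-1}$. Then $S\in\cC_r$, and the history determines both $S$ and $\phi_S$. Say that the round \emph{fails} if $S\notin\cL_r$. We show that this has conditional probability at most $\delta$.

Condition further on all $a_{S'}$ with $S'\ne S$, and write $u=a_S$. The samples from $\nu$ carry no information about $u$. The negative log-likelihood of one sample from $\mu_y$ has second derivative $\mathrm{Var}_{\mu_y}(\chi_S)\le1$ in $u$. So the conditional density $e^{-V}$ of $u$ satisfies
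\[
V''\le\sigma^{-2}+N_1+\dots+N_{r-1}\le4B^3/\tau_{r-1}^2 .
\]
By Fact~\ref{fact:density}, this density is at most $B^{3/2}/\tau_{r-1}$.

Let $W(z)$ be the unnormalized weight of $z$ when $u=0$. Let $Z_\pm$ and $A_\pm$ be the sums of $W$ and of $W|\phi_S|$ over $\{\chi_S=\pm1\}$. Since $\phi_S$ is a test, it has the sign of $\chi_S$, and $Z_\pm\le BA_\pm$. Therefore
\[
|\E_{\mu_y}\phi_S|=\frac{|e^uA_+-e^{-u}A_-|}{e^uZ_++e^{-u}Z_-}\ge\frac{|\tanh(u-u_0)|}{B},\qquad u_0=\frac12\ln\frac{A_-}{A_+}.
\]
The number $u_0$ is fixed by our conditioning. Thus $|\E_{\mu_y}\phi_S|\le2\tau_r$ only if $u$ lies in a fixed interval of length at most $5B\tau_r$. This has probability at most $5B^{5/2}\tau_r/\tau_{r-1}=5\delta/\sqrt B$. Adding the negligible probability of an inaccurate empirical mean, the round fails with probability at most $\delta$.

Every round that does not fail lengthens the shortest missing prefix. So if $U\notin\cL_{2t}$, at least $t$ rounds fail, which has probability at most $\binom{2t}t\delta^t\le(4\delta)^t$.
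\end{proof}

Our theorem on parameter recovery now follows.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\delta$ so that $(4\delta)^{t(2^\ell-1)}=1/(n^2\Delta)$. Then
\begin{equation}\label{eq:tau}
1/\tau_{2t}=\max(1/\sigma,1)\cdot(4B^3)^{2t}\cdot(n^2\Delta)^{2/(2^\ell-1)}\le n^{O(2^{-\ell})}\poly(\Delta).
\end{equation}
Imagine first an infinite sequence of samples from $D_\psi$. For each $I$, sorting it by the value of $X_I$ gives iid streams from the slices, which are independent given $\psi$. We run $\textsc{Grow}(I,y)$ for all $|I|=\ell$ and all $y\ne\one$. Runs with the same $I$ use disjoint parts of the reference stream. Different sets $I$ reuse the same sequence. Let $\cF$ consist of all subsets of the sets $I\cup S$, where $S$ is listed by some run $\textsc{Grow}(I,y)$.

\emph{The list contains every clique.} Sets of size at most $\ell$ are always in $\cF$. Let $T\in C_t(G)$ be larger, fix $I\subset T$ of size $\ell$, and put $U=T\setminus I$. For $\emptyset\ne S\subseteq U$, the coefficient of $\chi_S$ in $\psi(y,\cdot)$ is
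\[
a_{S,y}=\sum_{Q\subseteq I}\hp(S\cup Q)\chi_Q(y).
\]
All the sets $S\cup Q$ belong to $C_t(G)$. By orthogonality of the characters $\chi_Q$, the variables $a_{S,y}$ are iid $\mathcal N(0,2^\ell\sigma^2)$. Condition on all the $a_{S,\one}$ and on all coefficients of $\psi$ that do not occur in these sums. This fixes $\nu$. The $2^\ell-1$ runs $\textsc{Grow}(I,y)$ are now independent, and Lemma~\ref{lem:grow} applies to each. Hence $\Pr[T\notin\cF]\le1/(n^2\Delta)$. There are at most $n\Delta$ cliques, so $C_t(G)\subseteq\cF$ with probability at least $1-1/n$.

\emph{The cost is small.} With probability $1-\negl$, the polynomial $\psi$ is smooth, every call to \textsc{Decorrelate} succeeds, and every empirical mean in Step 3 is accurate. By Lemma~\ref{lem:decor} and \eqref{eq:tau}, every list then has size $n^{O(2^{-\ell})}\poly(\Delta)$, and every $\cC_r$ is at most $n$ times larger. So each of the $O(n^\ell)$ runs takes time $n^{2+O(2^{-\ell})}\poly(\Delta)$ and reads $n^{O(2^{-\ell})}\poly(\Delta)$ samples. By Lemma~\ref{lem:slices}(a) and a Chernoff bound, with probability $1-\negl$ the first $n^{O(2^{-\ell})}\poly(\Delta)$ samples of the sequence supply all the streams. The actual algorithm draws only these, and aborts if it runs out of samples or time.

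Finally, we apply Lemma~\ref{lem:recover} to $\cF$ with fresh samples.
\end{proof}

\begin{remark}\label{rem:brute}
Applying Lemma~\ref{lem:recover} to the family of all sets of size at most $t$ gives an algorithm with $n^{o(1)}\poly(\Delta/\epsilon)$ samples and time $n^{t+o(1)}\poly(\Delta/\epsilon)$. This is one end of the tradeoff. At the other end, $\ell=1$ gives time $\poly(n,\Delta,1/\epsilon)$, which \cite{CK24} obtain when the graph is known.
\end{remark}

\section{The Lower Bound for Gaussian Weights}
From now on $t$, $d$ and $\beta$ are fixed. A reduction cannot choose the weights, but it can choose a graph with many small components. Some components will receive, by chance, weights that resemble a noisy parity. Many others will resemble irrelevant variables. A learner must succeed on all of them.

\subsection{Embedding a Noisy Parity}
We state the reduction in a form that also covers Rademacher weights. The graphs, events and maps below may depend on $n$, while $s\ge2$, $r$ and $\theta$ are constants.

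\begin{definition}[Parity gadget]\label{def:gadget}
A \emph{parity gadget with error $\gamma$} consists of graphs $H_0$ on a set $V$ and $H_1$ on $V\times\Z_s$, both of degree at most $d$; events $E_0$ and $E_1$ for their random weights; and randomized maps $\Gamma_c:\cube r\to\cube V$ for $c\in\Z_s$. We require the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item On $E_0$, the MRF on $H_0$ is within total variation distance $\gamma$ of $\Gamma_c(\xi)$ for every $c$, where $\xi$ is uniform.
\item On $E_1$, the MRF on $H_1$ is within total variation distance $\gamma$ of $(\Gamma_c(\xi_c))_{c\in\Z_s}$. Here the maps use independent randomness, and the $\xi_c$ are the columns of an $r\times s$ matrix with independent rows of law proportional to $\exp(\theta\prod_cx_c)$.
\item On $E_1$, some monomial meeting every set $V\times\{c\}$ has a coefficient of absolute value more than $\sigma/2$.
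\item $s|V|\le\log_2n$, $\ \Pr[E_0]\ge n^{-1/3}$ and $\Pr[E_1]=\omega(n^{-1}\log n)$.
\end{enumerate}
We also require that the gadget can be written down, and its events tested and sampled from, in time $n\cdot\poly(\log n)$.
\end{definition}

The last requirement will be evident in our constructions.

\begin{lemma}\label{lem:embed}
Suppose Assumption~\ref{ass:spn} holds and there is a parity gadget with error $\gamma$. Then no learner whose sample size $N$ satisfies $N\gamma\to0$ runs in time $O(n^{c_0s/2-3})$.
\end{lemma}
\begin{proof}
We are given parity samples on $m$ variables with hidden set $S$. Let $n=m^2$. Let $G_0$ consist of $k=\lfloor n/((s+1)|V|)\rfloor$ disjoint copies of each of $H_0$ and $H_1$, padded with isolated vertices. Draw random weights on $G_0$, and call a copy \emph{good} if its event holds. By (iv), with probability $1-o(1)$ there are at least $m$ good copies of $H_0$ and at least one good copy of $H_1$.

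Delete the first $m-s$ good copies of $H_0$ and the first good copy of $H_1$. In their place create $m$ \emph{blocks}, each a copy of $V$, one for each parity variable. Give block $j$ a uniform color $c(j)\in\Z_s$, and fresh weights $\psi_j$ on $H_0$ conditioned on $E_0$.

To produce a sample, we sample the undeleted components exactly. We also take $r$ parity samples and let $\xi_j\in\cube r$ collect their $j$th coordinates. We fill block $j$ with $\Gamma_{c(j)}(\xi_j)$, and then correct it using a maximal coupling between $\Gamma_{c(j)}(\text{uniform})$ and $D_{\psi_j}$. We produce $N$ samples in this way, relabel the vertices by one uniformly random permutation, and run the learner.

With probability $s!/s^s$ the elements of $S$ receive distinct colors. Condition on $S$ and on such a coloring. For the analysis, define a \emph{nominal model}. It consists of the undeleted components, the models $\psi_j$ for $j\notin S$, and a copy of $H_1$ on the blocks of $S$ with fresh weights conditioned on $E_1$. Given which copies were good, the deleted weights were also independent draws conditioned on $E_0$ or $E_1$. So after relabeling, the nominal model is distributed as a random MRF on a random relabeling of $G_0$, conditioned on an event of probability $1-o(1)$.

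The blocks outside $S$ are independent exact samples from their nominal laws. Each $\xi_j$ with $j\in S$ is marginally uniform, so by (i) the corrections change the blocks of $S$ with probability at most $s\gamma$. By (ii), the learner's input is within total variation distance $(s+1)N\gamma=o(1)$ of $N$ iid samples from the nominal model. It therefore recovers that model with probability at least $2/3-o(1)$.

In that case, by (iii), some monomial meeting $s$ blocks has an estimated coefficient of absolute value more than $\sigma/4$. Any such monomial has a nonzero nominal coefficient, so the blocks it meets are exactly those of $S$. We have found $S$ with probability bounded away from zero.

Every component has at most $n$ configurations, so the simulation takes time $O(Nn^3)$. As $N$ is at most the learner's running time, the total time is $O(n^{c_0s/2})=O(m^{c_0s})$. This contradicts Assumption~\ref{ass:spn}.
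\end{proof}

\subsection{A Gadget for Gaussian Weights}
A clique on $s$ vertices has $2^s-1$ coefficients, and all of them must be tuned for it to resemble a parity. This is the source of the exponent $2^{-s}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H_0$ be a single vertex and $H_1=K_s$. Take $r=1$, $\theta=\sigma$, and let each $\Gamma_c$ be the identity. Put $\kappa=n^{-2^{-s}}$. Let $E_0$ be the event that the one coefficient of $H_0$ lies in $[-\kappa,\kappa]$. Let $E_1$ be the event that the top coefficient of $H_1$ is within $\kappa$ of $\sigma$ and all others lie in $[-\kappa,\kappa]$.

On these events the two polynomials are pointwise within $2^s\kappa$ of $0$ and of $\sigma\prod_cx_c$. So (i) and (ii) hold with $\gamma=O(\kappa)$, and (iii) is clear. The Gaussian density is continuous and positive, so
\[
\Pr[E_0]=\Theta(\kappa)\ge n^{-1/3},\qquad\Pr[E_1]=\Theta(\kappa^{2^s-1})=\Theta(n^{-1+2^{-s}}).
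\]
This gives (iv), and Lemma~\ref{lem:embed} applies whenever $N=o(1/\kappa)$.
\end{proof}

\section{Learning Random MRFs with Rademacher Weights}
We now prove Theorem~\ref{thm:rad}. Small coefficients no longer occur, so we need a parity in which every subset of every clique has a coefficient of absolute value exactly $\sigma$. We obtain one by encoding each parity variable as the value of a bent function. This creates a difficulty: the hidden interaction adds $\pm\sigma$ to each coefficient inside a block, which then cannot equal $\pm\sigma$ both in hidden blocks and in the others. We fix this by placing each group of vertices in \emph{two} hidden interactions. Constant terms of polynomials are ignored throughout.

\subsection{Encoding Two Bits}
Recall that $\max(u,v)=\frac12(1+u+v-uv)$ on $\cube2$. On four variables $u,v,w,z$, define
\[
f=\max(u,v)\max(w,z),\qquad f'=uf,\qquad g=\max(u,vw)\max(w,z).
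\]
All sixteen Fourier coefficients of $f$ are $\pm1/4$. Multiplying by $u$ and substituting $vw$ for $v$ both permute the monomials, so the same is true of $f'$, $g$ and $ug$. Both $f$ and $f'$ have mean $1/4$ under the uniform distribution. Checking $u=1$ and $u=-1$ separately gives
\begin{equation}\label{eq:bent}
f+f'-g=ug .
\end{equation}

\begin{lemma}\label{lem:fields}
Let $h_z=\frac12\ln\frac{e^{8\sigma}-1}2$ and $h_u=\ln\cosh4\sigma$. Under the law proportional to $\exp(-4\sigma g+h_zz+h_uu)$, the pair $(f,f')$ is uniform on $\cube2$.
\end{lemma}
\begin{proof}
It suffices to show that $(u,f)$ is uniform. Omit the factor $e^{h_uu}$ for now. If $u=1$, then $f=g=\max(w,z)$. The total weight of $f=-1$ is $2e^{4\sigma-h_z}$, and that of $f=1$ is $2e^{-4\sigma}(2e^{h_z}+e^{-h_z})=2e^{4\sigma-h_z}$. If $u=-1$, then $g=wf$ and we may use $(f,w,z)$ as coordinates. Each value of $f$ has weight $2\cosh(4\sigma)\cdot2\cosh h_z=2e^{4\sigma-h_z}\cosh^2(4\sigma)$. The factor $e^{h_uu}$ makes these four weights equal.
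\end{proof}

We must now produce the two fields using coefficients $\pm\sigma$. An \emph{attachment} is a graph with a root vertex and a coefficient $\pm\sigma$ on each of its cliques, except for the root itself. Summing out the other vertices leaves a factor proportional to $e^{hx}$, where $x$ is the spin of the root. We say that the attachment \emph{induces} the field $h$.

\begin{lemma}\label{lem:attach}
(a) If $\sigma=\frac18\ln3$, then $h_z=0$, and $h_u$ is induced exactly by an attachment with $17$ vertices and cliques of size at most $6$.

(b) If $\sigma\ge1$, then for every $k\ge1$ each of $h_z,h_u$ is induced up to error $\sigma(\tanh\sigma)^k$ by a tree of maximum degree at most $9$ with at most $2k+8$ non-root vertices.
\end{lemma}
\begin{proof}
(a) Here $e^{8\sigma}=3$, so $h_z=0$ and $e^{2h_u}=4/3$. Let $b_k=\max(-u,y_1)\max(y_2,y_3)\cdots\max(y_{2k-2},y_{2k-1})$. The polynomial $2^k\sigma b_k+\sigma u$ defines an attachment on $K_{2k}$ with root $u$. The average of $b_k$ over $y$ is $2^{-k}(1-u)$, and $e^{ab_k}=(1+b_k\tanh a)\cosh a$. So the induced field $h$ satisfies
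\[
e^{2h}=\frac{e^{2\sigma}}{1+2^{1-k}\tanh(2^k\sigma)} .
\]
Since $\tanh4\sigma=1/2$ and $\tanh8\sigma=4/5$, this equals $3^{1/4}\cdot\frac45$ for $k=2$ and $3^{1/4}\cdot\frac56$ for $k=3$. Two copies of each, glued at the root, give $3\cdot(2/3)^2=4/3$.

(b) A child with total field $x$, joined to its parent by an edge of weight $\sigma$, induces the field $R(x)=\tanh^{-1}(\tanh\sigma\tanh x)$. The map $R$ is odd, increasing and $(\tanh\sigma)$-Lipschitz. A leaf induces $\pm\lambda$, where $\lambda=R(\sigma)=\frac12\ln\cosh2\sigma\in[\sigma/2,\sigma]$.

Each target $h$ lies in $[0,4\sigma]$, so we can write $h=j\lambda+R(x_1)$ with an integer $0\le j\le8$ and $|x_1|\le\sigma$. The two intervals $\pm(\sigma-\lambda)+[-\lambda,\lambda]$ cover $[-\sigma,\sigma]$. Hence we can continue with $x_i=\pm(\sigma-\lambda)+R(x_{i+1})$ and $|x_{i+1}|\le\sigma$. Attach to the root $j$ leaves and a path of $k$ vertices. The $i$th path vertex realizes the term $\pm(\sigma-\lambda)$ by its own coefficient and one leaf. Only the term $R(x_{k+1})$ is missing, and its effect at the root is at most $\sigma(\tanh\sigma)^k$.
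\end{proof}

\subsection{The Phase Transition}
\begin{proof}[Proof of Theorem~\ref{thm:rad}]
We begin with items 2 and 3. A \emph{unit} consists of a \emph{core}, which is a clique on $u,v,w,z$ with polynomial $-4\sigma g$, together with the attachments of Lemma~\ref{lem:attach} at $u$ and $z$. Every clique of a unit has coefficient $\pm\sigma$. Let $\pi$ be the MRF on a unit. By Lemma~\ref{lem:fields}, each value of $(f,f')$ has probability $\frac14(1+O(\kappa))$ under $\pi$, where $\kappa=(\tanh\sigma)^k$ for item 2 and $\kappa=0$ for item 3.

\emph{The graphs.} Let $H_0$ consist of $s$ disjoint units, indexed by $i\in\Z_s$, and let $E_0$ be the event that its weights are as just described. The graph $H_1$ has $s^2$ units, indexed by $(i,c)\in\Z_s^2$. A \emph{row} is the set of cores with a given value of $i$. A \emph{diagonal} is the set of cores with a given value of $i+c$. We turn each row and each diagonal into a clique on $4s\le t$ vertices. The maximum degree is at most $8(s-1)+3+16\le d$.

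A row and a diagonal share exactly one core. In the coordinates $(i,i+c)$ they are the horizontal and vertical lines of a grid. So every clique of $H_1$ lies in a row, a diagonal or an attachment. Put $\theta=4^s\sigma$, and add to the polynomials of the units the terms
\begin{equation}\label{eq:hidden}
\theta\sum_{\text{rows}}\ \prod_{\text{cores in the row}}f\ +\ \theta\sum_{\text{diagonals}}\ \prod_{\text{cores in the diagonal}}f' .
\end{equation}
A clique meeting two or more cores occurs in exactly one product, with coefficient $\pm\theta4^{-s}=\pm\sigma$. Since $f$ and $f'$ have mean $1/4$, the monomials inside a single core have the coefficients of
\[
-4\sigma g+\theta4^{-(s-1)}(f+f')=4\sigma\,ug ,
\]
where we used \eqref{eq:bent}. These are again $\pm\sigma$. We have therefore described a valid choice of Rademacher weights on $H_1$. Let $E_1$ be the event that this choice occurs.

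\emph{The maps.} Take $r=2s$, and write an input as $(\xi^i,\tilde\xi^i)_{i\in\Z_s}$. The map $\Gamma_c$ samples unit $i$ from $\pi$ conditioned on $(f,f')=(\xi^i,\tilde\xi^{i+c})$, independently for each $i$.

We check Definition~\ref{def:gadget}. Property (i) holds with error $O(\kappa)$. On $E_1$, the MRF is $\pi^{\otimes s^2}$ reweighted by the exponential of \eqref{eq:hidden}. Given all the values of $f$ and $f'$, the units are thus independent and follow the conditional laws of $\pi$. The law of these values is within $O(\kappa)$ of $2s$ independent noisy parities, one for each row and each diagonal. This gives (ii) with $\gamma=O(\kappa)$. The top monomial of a row gives (iii).

For item 3 the graphs have constant size, so (iv) holds, and $\gamma=0$. For item 2, take $k=\lfloor\log_2n/(32s^2)\rfloor$. Then $H_1$ has at most $4ks^2+O(1)$ vertices and $8ks^2+O(1)$ cliques. Both events have probability $\Omega(n^{-1/4})$, so (iv) holds, and $\gamma=n^{-\Omega(1)}$. In both cases Lemma~\ref{lem:embed} gives the claim.

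\emph{High temperature.} For item 1, let $i\in S$. We have $\E\chi_S=\E[\chi_{S\setminus\{i\}}\tanh\partial_i\psi]$ and $|\partial_i\psi|\le\Delta\sigma$. Hence every nonconstant monomial has mean at most $\Delta\sigma$ in absolute value. Using $|\tanh x-x|\le x^2$ and expanding $\partial_i\psi$, we obtain
\[
|\E\chi_S-\hp(S)|\le2(\Delta\sigma)^2\le\sigma/4 .
\]
With $O(\log n)$ samples, all moments of order at most $t$ are estimated within $\sigma/8$ with high probability. Rounding the pair moments to $\{0,\pm\sigma\}$ gives $G$. Rounding the moments of its $O(n)$ cliques then gives $\psi$.
\end{proof}

\appendix
\section{Polynomial Recovery from a List}\label{app}
Like \cite{KM17,CK24}, we run Sparsitron at each vertex and examine the derivatives of the fitted polynomial. Their general bounds for non-maximal monomials lose a factor of $\binom nt$, which we cannot afford. We avoid it by discarding all non-cliques before solving for the coefficients.

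\begin{lemma}\label{lem:recover}
Let $\psi$ be smooth and $n^{-O(1)}\le\epsilon\le1$. Suppose we are given a family $\cF\supseteq C_t(G)$ of sets of size at most $t$ that is closed under taking subsets. From $N=n^{o(1)}\poly(\Delta/\epsilon)$ samples and in time $O(N|\cF|)$, we can find with probability $1-O(1/n)$ a polynomial supported on $C_t(G)$ whose coefficients are within $\epsilon$ of those of $\psi$.
\end{lemma}
\begin{proof}
Put $\epsilon_1=\epsilon/(16\Delta)$ and $\epsilon_0=\epsilon_1/(4B)$. Fix a vertex $i$, and let $p=\partial_i\psi$ and $\cF_i=\{S\not\ni i:\ S\cup\{i\}\in\cF\}$. The monomials of $p$ lie in $\cF_i$, and its coefficients have $\ell_1$ norm at most $\Delta\sigma\log n$. By Fact~\ref{fact:sparsitron}, with probability $1-n^{-2}$ we obtain a polynomial $q$ supported on $\cF_i$ with $\E[(\tanh q-\tanh p)^2]\le\epsilon_0^2$.

Let $\rho(h)=\E_{X\sim D_\psi}\min(1,|h(X)|)$, which is subadditive in $h$. We have $|p|\le C/2$ on $\cE$, and $|\tanh a-\tanh b|\ge e^{-2|a|-2}\min(1,|a-b|)$ for all real $a,b$. Hence $\rho(q-p)\le e^{C+2}\epsilon_0+\negl$. Also $D_\psi(x)\le e^CD_\psi(x^Q)$ for $x\in\cE$ and $|Q|\le t$. So for every $S\in\cF_i$,
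\[
\rho(\partial_Sq-\partial_Sp)\le2^te^C\rho(q-p)+\negl\le\epsilon_1 .
\]

Using $\lceil\epsilon_1^{-2}\log^2n\rceil$ fresh samples, estimate each $\rho(\partial_Sq)$ within $\epsilon_1$. Set $h_S=\partial_Sq$ if the estimate exceeds $2\epsilon_1$, and set $h_S=0$ for all other $S$. If $S\cup\{i\}\notin C_t(G)$, then $\partial_Sp=0$ and so $h_S=0$. For each of the at most $\Delta$ remaining sets $S$ we have $\rho(h_S-\partial_Sp)\le4\epsilon_1$.

By inclusion--exclusion, for every $U\in\cF_i$ and every $x$,
\[
\widehat p(U)=\sum_{S\supseteq U}(-1)^{|S\setminus U|}\chi_{S\setminus U}(x)\,\partial_Sp(x).
\]
Let $c_U(x)$ be the same sum with $h_S$ in place of $\partial_Sp$. Then $c_U$ vanishes identically unless $U\cup\{i\}\in C_t(G)$, and $\rho(c_U-\widehat p(U))\le4\Delta\epsilon_1=\epsilon/4$. By Markov's inequality, $c_U(X)$ is within $\epsilon$ of $\widehat p(U)=\hp(U\cup\{i\})$ with probability at least $3/4$. The median over $\lceil\log^2n\rceil$ fresh samples is therefore within $\epsilon$ with probability $1-\negl$.

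For each nonempty $T\in\cF$ we output the estimate obtained at $i=\min T$. At vertex $i$, all these quantities can be evaluated in time $O(|\cF_i|)$ per sample, and $\sum_i|\cF_i|\le t|\cF|$. A union bound over $i$ completes the proof.
\end{proof}

\end{document}
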